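# A short proof of the probability bound for the Approximate S-Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derinkuyu, Pınar and Camcı showed that a real quadratic form in $n$ independent uniform random signs is at most its trace with probability at least $2^{-\lceil \log_2 n\rceil}$. We derive this bound, for every $n$, from one trace identity and one union bound.

*Keywords:* Robust optimization; S-Lemma; Hadamard matrix

## 1. Introduction

This note gives a short, self-contained proof of the main result of Derinkuyu, Pınar and Camcı [4]:

**Lemma 1.** *Let $n\ge 1$, let $B$ be a real symmetric $n\times n$ matrix, and let $\xi$ be uniformly distributed on $\{-1,1\}^n$. Then*

$$\Pr(\xi^TB\xi\le \operatorname{Tr}B)\ \ge\ \frac{1}{2^{\lceil\log_2 n\rceil}}\ >\ \frac1{2n}. \tag{1}$$

Ben-Tal, Nemirovski and Roos [3, Lemma A.4] bounded this probability below by $1/(8n^2)$ on the way to their Approximate S-Lemma, which measures how conservative an approximate robust counterpart can be. As observed in [4], inequality (1) allows the factor $16n^2$ under the logarithm in their error bound to be replaced by $4n$.

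Moment estimates also give lower bounds that do not depend on $n$. He et al. [6] obtained $1/87$, and Veraar [10] obtained $(2\sqrt3-3)/15\approx0.031$. A constant of about $0.035$ follows from Dvořák and Klein [5, Theorem 1.4], applied to vectors with Gram matrix $\lambda I-B$ for large $\lambda$. These bounds are stronger than (1) for large $n$, but none of them gives (1) for $n\le16$. The only earlier proof of the full statement that we know is the one in [4].

## 2. Proof of the main result

We construct several dependent copies of $\xi$ on which the quadratic form always averages to $\operatorname{Tr}B$. A coupling of this kind was used for weighted Bernoulli sums by Alon et al. [1]; see also [7]. Our copies come from Sylvester's Hadamard matrices [9], whose columns are a standard tool in derandomization and in estimating the diagonal of a matrix [2]. The use of invariance under sign changes is taken from [4].

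**Proof of Lemma 1.** Put $N=2^{\lceil\log_2 n\rceil}$, so that $n\le N<2n$. The doubling rule

$$H_1=[1],\qquad H_{2m}=\begin{bmatrix}H_m&H_m\\ H_m&-H_m\end{bmatrix}$$

preserves orthogonality of rows, so $H_N$ is an $N\times N$ matrix with entries $\pm1$ and orthogonal rows. Keep its first $n$ rows and multiply the $i$th by $\xi_i$. The resulting matrix $X$ satisfies $XX^T=NI_n$, and therefore its columns $x_1,\dots,x_N$ satisfy

$$\sum_{j=1}^N x_j^TBx_j=\operatorname{Tr}(BXX^T)=N\operatorname{Tr}B. \tag{2}$$

Thus, for every value of $\xi$, some $j$ has $x_j^TBx_j\le\operatorname{Tr}B$. Each $x_j$ is obtained from $\xi$ by reversing a fixed set of signs, so it has the same distribution as $\xi$. By the union bound,

$$1\le\sum_{j=1}^N\Pr(x_j^TBx_j\le\operatorname{Tr}B)=N\Pr(\xi^TB\xi\le\operatorname{Tr}B).\qquad\square$$

For comparison, the proof in [4] first removes the diagonal of $B$ and assumes that the bound fails. It then erases the off-diagonal blocks in $\lceil\log_2n\rceil$ rounds, following a nested sequence of partitions and updating a probability estimate in each round. When $n$ is a power of two, these rounds together amount to averaging over the sign changes given by the columns of $H_n$. Identity (2) takes the whole average at once. This removes the diagonal reduction, the partitions, the intermediate matrices, the probability recursion and all three auxiliary lemmas of [4].

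Finally, the argument uses only an $n\times N$ matrix with entries $\pm1$ and orthogonal rows, so it gives the lower bound $1/N$ whenever such a matrix exists. Paley [8] constructed a square one of order $q+1$ for every prime power $q\equiv3\pmod 4$. Taking $q=11,19,23,27$ yields the bounds $1/12$, $1/20$, $1/24$ and $1/28$ for $n$ at most $12$, $20$, $24$ and $28$, respectively. For $9\le n\le12$ and $17\le n\le28$, this improves on both (1) and the constants quoted in Section 1.
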